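# A SHARP THRESHOLD FOR TUNING DIFFUSION GUIDANCE WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Imposing several requirements on a pretrained diffusion model calls for one guidance weight per requirement. Under exact guidance, these weights are Lagrange multipliers and can be found by concave maximization. Practical guidance, however, evaluates the constraints at the denoised estimate, with or without the Jacobian of the denoiser, and existing guarantees for dual updates then stop at a bias floor. This work determines when weights that enforce the constraints can still be found. For affine constraints and Jacobian-free guidance, the answer changes when the condition number of the prior crosses $e^{\pi}\approx 23.14$. Below this value, dual ascent converges linearly to weights that enforce the constraints exactly, at a rate independent of the dimension and of the number of constraints. Above it, the map from weights to constraint values can imitate any smooth vector field. Finding weights is then PPAD-hard, and any search needs a number of trials exponential in the number of constraints. For Diffusion Posterior Sampling, which keeps the Jacobian, the threshold drops to $1$. With one convex nonlinear constraint, tuning is hard even for the standard Gaussian prior. All hard instances have log-concave priors and exact scores, and suitable weights exist in each of them.

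## 1 INTRODUCTION

Pretrained diffusion models are routinely steered towards requirements, such as consistency with a measurement or prescribed visual attributes, by adding *guidance* terms to their dynamics (Chung et al., 2023; Ye et al., 2024). Each term comes with a weight, and a grid search over $m$ weights takes exponentially many trials. Duality suggests a way out. If the requirements are moment constraints and guidance is exact, the right weights are Lagrange multipliers and dual ascent finds them (Chamon et al., 2024; Khalafi et al., 2024). Anonymous (2026) builds on this idea to adjust the weights of a training-free sampler, PD-CDS, automatically. That work also drops the Jacobian of the denoiser, arguing that dual updates make up for it when it is close to a multiple of the identity.

Practical guidance is not exact, however, and the constraint values it produces need not be the gradient of any dual function. Available analyses treat the discrepancy as an error and end with a bias that does not vanish (Anonymous, 2026; Hadou et al., 2026). They leave open whether some weights enforce the constraints for the sampler that is actually run, and whether such weights can be found without an exponential search. Nor do they say how close to the identity the Jacobian must be, or whether keeping it would help.

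This work answers these questions. It first shows that enforcing weights always exist for affine constraints (Sec. 3). It then proves that, without the Jacobian, dual ascent finds them whenever the condition number $\kappa$ of the prior is below $e^\pi$ (Thm. 4.1). Its main result is that none of these three hypotheses can be dropped, whatever the tuning algorithm (Thm. 4.2, Cor. 4.3, and Table 1). In particular, omitting the Jacobian does more than save memory: there are classes of priors on which the weights can be tuned only if it is omitted. Finally, it describes two ways around the obstruction (Sec. 5).

Table 1: Worst-case cost of finding weights that meet $m$ constraints.

| Guidance | Constraints | Class of priors | Cost |
|---|---|---|---|
| Jacobian-free | affine | $\kappa<e^\pi$ | $O(\log(1/\epsilon))$ trials |
| Jacobian-free | affine | any bound $\kappa>e^\pi$ | PPAD-hard, $2^{\Omega(m)}$ trials |
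| DPS | affine | any bound $\kappa>1$ | PPAD-hard, $2^{\Omega(m)}$ trials |
| either | affine, plus one convex | standard Gaussian | PPAD-hard, $2^{\Omega(m)}$ trials |

## 2 PRELIMINARIES

### 2.1 Diffusion model

We index time by the signal-to-noise ratio $t\in[0,\infty)$. For a prior $p_0$ on $\mathbb R^d$, let $D_t(y)$ and $\Sigma_t(y)$ be the mean and covariance of the law proportional to $e^{\langle y,x\rangle-t\|x\|^2/2}p_0(dx)$. Then $D_t$ is the exact denoiser and $\Sigma_t=\nabla D_t$ is its Jacobian. The continuous-time DDPM sampler is

$$dY_t=D_t(Y_t)\,dt+dW_t,\qquad Y_0=0,\tag{1}$$

and its output $X=\lim_{t\to\infty}Y_t/t$ has law $p_0$ (Eldan, 2013; Montanari, 2023).

**Definition 2.1.** The prior has *condition number at most* $\kappa$ if there are $\beta>0$ and a function $0\le \ell(t)=O((1+t)^{-2})$ such that, for all $t$ and $y$,

$$\frac{1}{t+\beta}I\preceq\Sigma_t(y)\preceq\Big(\frac1{t+\beta}+\ell(t)\Big)I\qquad\text{and}\qquad\int_0^\infty \ell(t)\,dt\le\log\kappa .\tag{2}$$

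Thus $\log\kappa$ bounds the total anisotropy of the Jacobian. Call $p_0\propto e^{-V}$ *$(\alpha,\beta)$-log-concave* if $\alpha I\preceq\nabla^2V\preceq\beta I$ with $\alpha>0$. Such priors satisfy (2) with the usual $\kappa=\beta/\alpha$. The definition also covers multimodal priors: any law on a ball of radius $a$, convolved with $\mathcal N(0,\sigma^2I)$, satisfies it with $\kappa=e^{a^2/\sigma^2}$ (App. B).

### 2.2 Guided diffusion

Given constraint functions $g=(g_i)$ and weights $\lambda=(\lambda_i)$, *plug-in guidance* replaces (1) by

$$dY_t=\Big[D_t-P_t\sum_i\lambda_i\nabla g_i(D_t)\Big]dt+dW_t,\qquad P_t=\sum_{j=0}^Jc_j(t)\,\Sigma_t^{\,j},\tag{3}$$

where $D_t$ and $\Sigma_t$ are evaluated at $Y_t$. We call $P_t$ a *rule of degree $J$*. Its coefficients $c_j\ge0$ are smooth on $(0,\infty)$, with $c_J>0$ and $\int_0^\infty c_j(t)(1+t)^{-j-1}dt<\infty$. The two main examples are

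$$P_t=\frac{I}{\sqrt{t(1+t)}}\quad\text{(JF)}\qquad\text{and}\qquad P_t=\Sigma_t\quad\text{(DPS)}.$$

The first is the Jacobian-free guidance of PD-CDS in our coordinates (App. B). The second is Diffusion Posterior Sampling with constant weights (Chung et al., 2023). We write $\mu_\lambda$ for the law of the output of (3) and set

$$\varphi_t(h)=\sum_{j=0}^Jc_j(t)(h+t)^{-j-1}.\tag{4}$$

## 3 TUNING GUIDANCE WEIGHTS

### 3.1 The tuning problem

The constrained sampling problem is

$$P^\star=\min_\mu\ \mathrm{KL}(\mu\|p_0)\quad\text{subject to}\quad\mathbb E_\mu[g]=0 .\tag{PI}$$

Constraints are *affine* if $g(x)=b-Ax$, where we normalize $AA^\top=I$. The *response* of the guided sampler is $F(\lambda)=\mathbb E_{\mu_\lambda}[g]$, and the tuning problem is to

$$\text{find }\lambda\text{ such that }\|F(\lambda)\|\le\epsilon .\tag{TI}$$

A *trial of accuracy $\epsilon'$* at $\lambda$ returns a vector within distance $\epsilon'$ of $F(\lambda)$. In practice, it is an average over a batch of runs.

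In one setting we also allow a convex inequality constraint $\mathbb E_\mu[g_0]\le0$, whose weight must be nonnegative. It will be violated whenever its weight is zero. The rest points of projected dual ascent are then still the zeros of $F$, so (TI) remains the relevant problem.

Under exact guidance, $\mu_\lambda$ would be proportional to $e^{-\lambda^\top g}p_0$ and $F$ would be the gradient of the concave dual function of (PI). Next, we show what survives under (3).

### 3.2 Enforcing weights exist

**Proposition 3.1.** *Consider affine constraints, any rule, and a prior satisfying (2). Let $w=\int_0^\infty\varphi_t(\beta)dt$. There are $\bar w<\infty$ and a continuous symmetric matrix function $M$ such that*

$$F(\lambda)=F(0)-M(\lambda)\lambda,\qquad wI\preceq M(\lambda)\preceq\bar wI.\tag{5}$$

*Hence $F$ has a zero, and every zero $\lambda^\circ$ satisfies $w\|\lambda^\circ\|\le\|F(0)\|$. If the rule has degree $0$ and the prior is $(\alpha,\beta)$-log-concave, then also*

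$$\mathrm{KL}(\mu_{\lambda^\circ}\|p_0)\le4(\beta/\alpha)^2P^\star .$$

See App. C for a proof. Approximate guidance therefore does not force any constraint violation. With the right weights, Jacobian-free guidance is exactly feasible and, for log-concave priors, within a dimension-free factor of optimal. These weights generally differ from the Lagrange multipliers, and the question is whether they can be found.

## 4 THE THRESHOLD

The natural candidate is dual ascent on the observed response.

**Algorithm 1** Dual ascent on the guidance weights

**Input:** step size $\eta$, number of trials $n$

1. Set $\lambda^0=0$.
2. **for** $k=0,\dots,n-1$: run a trial at $\lambda^k$ to get $\hat F_k$, and set $\lambda^{k+1}=\lambda^k+\eta\hat F_k$.
3. **return** $\lambda^n$.

**Below the threshold.** The first result has no bias floor. Its only error term is the accuracy of the trials.

**Theorem 4.1.** *Consider affine constraints, a rule of degree $0$, and a prior with condition number at most $\kappa<e^\pi$. Let $\nu=\cos(\tfrac12\log\kappa)>0$. Then, for all $\lambda,\lambda'$,*

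$$\langle F(\lambda)-F(\lambda'),\lambda-\lambda'\rangle\le-\nu w\|\lambda-\lambda'\|^2,\qquad\|F(\lambda)-F(\lambda')\|\le\kappa w\|\lambda-\lambda'\|.\tag{6}$$

*With $\eta=\nu/(\kappa^2w)$ and trials of accuracy $\epsilon'$, Alg. 1 satisfies*

$$\|F(\lambda^n)\|\le\kappa\,e^{-n\nu^2/(2\kappa^2)}\|F(0)\|+2\kappa\epsilon'/\nu .$$

*For $m$ constraints, an average of $\lceil m\kappa^2/(\beta\epsilon'^2)\rceil$ runs estimates $F(\lambda)$ with root-mean-square error at most $\epsilon'$.*

**Beyond the threshold.** If any one hypothesis is removed, the response becomes arbitrary, apart from one auxiliary constraint.

**Theorem 4.2.** *Fix one of the following settings.*

- **(A)** *The rule is (JF) and $\kappa>e^\pi$.*
- **(B)** *The rule is any rule of degree $J\ge1$ and $\kappa>1$.*
- **(C)** *The rule is arbitrary and the prior is standard Gaussian.*

*There is a constant $C$ with the following property. Let $K\ge m+1$. Let $\Psi:\mathbb R^m\to\mathbb R^m$ be smooth, vanish outside the unit ball, and have derivatives of orders $0$ to $3$ bounded by $K$ in operator norm. Then there are an instance on $\mathbb R^{2m+1}$ with $m+1$ constraints, scales $R,S\in[K,K^C]$, and a closed interval $\mathcal I\subset[0,K^C]$ such that, writing $\lambda=(\lambda_0,Ru)$ and $F=(F_0,F_\perp)$:*

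*(i) For $\lambda_0\in\mathcal I$ and $\|u\|\le2$,*
$$\big\|F_\perp(\lambda)/S-(\Psi(u)-u)\big\|\le1/K .$$
*For these $u$, $F_0$ is positive at the left end of $\mathcal I$ and negative at its right end.*

*(ii) Every $\lambda$ with $\|F(\lambda)\|\le S/K$ satisfies $\|\Psi(u)-u\|\le2/K$.*

*In (A) and (B), the constraints are affine and the prior is $(\alpha,\beta)$-log-concave, where $\beta/\alpha\le\kappa$ and $\alpha,\beta$ depend only on the setting. In (C), $g_0$ is smooth and convex, $\lambda_0\ge0$, and the other constraints are affine.*

By (i), $F$ points strictly inward on the boundary of $\{\lambda_0\in\mathcal I,\ \|u\|\le2\}$, so it has a zero by Brouwer's theorem. By (ii), any weights that nearly meet the constraints reveal an approximate fixed point of $\Psi$. Part (ii) is global, so enlarging the search range does not help.

**Corollary 4.3.** *Consider setting (A), setting (B) with (DPS), or setting (C) with either (JF) or (DPS). Restrict to instances with $m+1$ constraints for which $F$ has a zero of norm $\mathrm{poly}(m)$, and let $\epsilon=1$.*

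*(a) Problem (TI) is PPAD-hard, even when the prior and the constraints are given explicitly.*

*(b) There is $c>0$ such that the following holds for large $m$. Suppose a randomized algorithm sees the instance through trials of accuracy $2^{-cm}$ at weights of norm at most $2^{cm}$. If it solves (TI) with probability at least $2/3$ on every instance and for all valid trial answers, then it needs at least $2^{cm}$ trials.*

Proofs can be found in App. D. In these instances (PI) itself is easy, since all exact tilts of the prior are strongly log-concave. The difficulty comes entirely from the plug-in approximation.

**Where $e^\pi$ comes from.** Changing the weights displaces the trajectory, and the displacement $\Delta$ then evolves by $\dot\Delta=\Sigma_t\Delta$. A symmetric matrix turns a vector at an angular speed of at most half the spread of its eigenvalues. By (2), the total turn is at most $\frac12\log\kappa$. If this is less than a right angle, the output still moves towards the side to which it was pushed.

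To attain the bound, the auxiliary constraint drags one coordinate, a *clock*, through a region where the Hessian of the prior rotates. After a right angle, the push on the constrained coordinates has been moved entirely into unconstrained ones. An arbitrarily weak nonlinear coupling then determines the response.

**Why the Jacobian hurts.** At large scales, the denoised estimate follows $\dot x=\varphi_t(\nabla^2V(x))A^\top\lambda$. Suppose the clock carries the Hessian quickly around a small loop. Displacements come back rotated by an angle proportional to the area of the loop times $(1/\varphi_t)''$. This derivative vanishes identically only for rules of degree $0$. For all other rules, many small loops add up to a right angle at almost no cost in condition number.

## 5 CONSEQUENCES

**Small guidance errors do not preserve tractability.** For affine constraints, exact guidance adds $D_t(y+A^\top\lambda)-D_t(y)$ to the drift (Moitra et al., 2026). On an $(\alpha,\beta)$-log-concave prior, (DPS) matches this term up to a relative error of $\beta/\alpha-1$ everywhere. By Cor. 4.3, tuning is hard however small this fixed error is.

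**Dual ascent can cycle with three constraints.** Take $m=2$, $K$ large, and $\Psi(u)-u=(\frac1{16}-\|u\|^2)u+u^\perp$ on $\|u\|\le\frac12$, where $u^\perp$ is $u$ turned by a right angle. By Thm. 4.2(i), the flow $\dot\lambda=F(\lambda)$ never leaves $\{\lambda_0\in\mathcal I,\ \frac18\le\|u\|\le\frac12\}$. It winds around this set forever, with $\|F\|$ bounded away from zero.

**Late guidance restores convergence.** The proofs of Prop. 3.1 and Thm. 4.1 remain valid if $c_0$ vanishes before some time $t_0$. In Thm. 4.1, $\kappa$ can then be replaced by $\exp\int_{t_0}^\infty\ell$. Every prior satisfying (2) thus becomes tunable for affine constraints if Jacobian-free guidance starts late enough. For log-concave priors, $t_0=\beta/22$ suffices.

**Random weights avoid the obstruction.** The hardness concerns finding a single weight vector. The classical averaging argument (Nedić & Ozdaglar, 2009) needs only (5).

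**Proposition 5.1.** *In the setting of Prop. 3.1, run Alg. 1 with $\eta=1/\bar w$ and trials of accuracy $\epsilon'$. The mixture $\bar\mu=\frac1n\sum_{k<n}\mu_{\lambda^k}$ satisfies*
$$\|\mathbb E_{\bar\mu}[g]\|\le\epsilon'+\frac{\bar w}{w}\cdot\frac{\|F(0)\|+\epsilon'}{n}.$$

A proof is provided in App. E. On the hard affine instances, a feasible distribution over weights takes polynomially many trials, whereas one feasible weight vector takes exponentially many.

## 6 CONCLUSION

For affine constraints, dual updates do compensate for a missing Jacobian up to condition number $e^\pi$, and this constant cannot be improved. Beyond it, or with the Jacobian, or with a convex nonlinear constraint, tuning is as hard as finding Brouwer fixed points.

These are worst-case results for the continuous-time stochastic sampler. In the hard instances, the targets lie polynomially many standard deviations from the prior mean, so the tolerance is a polynomially small fraction of the initial violation. The lower bounds apply to every method that outputs fixed weights. They do not bound the quality of samples whose weights vary along the trajectory, as in PD-CDS itself. We have not treated the boundary case $\kappa=e^\pi$ or deterministic samplers.

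## AI USE STATEMENT

This manuscript, including its proofs, was produced by an AI system. It reports no numerical experiments.

# APPENDIX

## A RELATED WORK

**Dual methods for constrained sampling.** Chamon et al. (2024) and Khalafi et al. (2024) use dual ascent with Langevin sampling and with training, respectively. Anonymous (2026) and Hadou et al. (2026) update the multipliers during the reverse diffusion and prove convergence up to a bias floor. Tan et al. (2026) identify a guidance error in discrete diffusions that persists after exact dual optimization. These works compare with the exact dual problem or the exact Doob transform. We instead study the response of the approximate sampler itself.

**Bias and hardness of guidance.** Guided samplers are known to miss their intended targets (Chidambaram et al., 2024; Porteous et al., 2026; Xu et al., 2026). Sampling those targets can be intractable (Gupta et al., 2024; Bruna & Han, 2024; Moitra et al., 2026), although linear tilts are always tractable (Moitra et al., 2026). Our targets are easy to sample, and it is the choice of weights that is hard.

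**Price adjustment.** Thm. 4.2 is modeled on the Sonnenschein–Mantel–Debreu theorem, by which market excess demand is essentially arbitrary (Debreu, 1974). Identity (5) plays the role of Walras' law. Scarf (1960) gave cycling price dynamics, and Papadimitriou & Yannakakis (2010) derived lower bounds for price adjustment from the hardness of fixed points. Cor. 4.3 follows that pattern, while the construction behind it is new to our knowledge.

**Rotation by symmetric matrices.** Products of positive definite matrices can be rotations (Ballantine, 1968). Related non-commutativity underlies the holonomy of Gaussian transport (Abdelgalil & Georgiou, 2024) and the non-optimality of diffusion flow maps (Lavenant & Santambrogio, 2022). Mikulincer & Shenfeld (2024) bound the norm of the derivative of (1) through $\Sigma_t$. Thm. 4.1 combines that argument with a bound on the angle.

## B BACKGROUND AND NOTATION

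Matrix norms are operator norms. A scalar added to a matrix stands for that multiple of the identity.

**Coordinates.** The variance-preserving state $x=\sqrt{\bar\alpha}X+\sqrt{1-\bar\alpha}\,\varepsilon$ corresponds to $t=\bar\alpha/(1-\bar\alpha)$ and $y=\sqrt{t(1+t)}\,x$. Adding a vector to the score in $x$ adds the same vector, divided by $\sqrt{t(1+t)}$, to the drift of (1). This gives (JF).

**Dynamics of the denoised estimate.** The function $\int e^{\langle y,x\rangle-t\|x\|^2/2}p_0(dx)$ solves the backward heat equation. Taking the gradient of its logarithm gives $\partial_tD+\frac12\Delta D+\Sigma D=0$. By Itô's formula, along (3),

$$dD_t=-\Sigma_tP_t\sum_i\lambda_i\nabla g_i(D_t)\,dt+\Sigma_t\,dW_t .\tag{7}$$

Under (2), both $\|\Sigma_tP_t\|$ and $\|\Sigma_t\|^2$ have integrable deterministic bounds. All our $\nabla g_i$ are Lipschitz, so $D_t$ converges almost surely and in $L^2$. By (3) and Kronecker's lemma, its limit is the output $X$.

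**Covariance bounds.** For $(\alpha,\beta)$-log-concave $p_0\propto e^{-V}$, the Cramér–Rao and Brascamp–Lieb (1976) inequalities give

$$\big(\mathbb E\nabla^2V+t\big)^{-1}\preceq\Sigma_t(y)\preceq\mathbb E\big[(\nabla^2V+t)^{-1}\big],$$

with expectations under the law defining $\Sigma_t(y)$. This yields (2) with $\ell=(t+\alpha)^{-1}-(t+\beta)^{-1}$. Under that law, $\mathbb E\|X-D_t\|\le\sqrt{d/\alpha}$. If $\nabla^2V$ is $L_3$-Lipschitz, the resolvent identity applied to both sides therefore gives

$$\big\|\Sigma_t-(\nabla^2V(D_t)+t)^{-1}\big\|\le L_3\sqrt{d/\alpha}\,(t+\alpha)^{-2}.\tag{8}$$

If $\nabla V(0)=0$, then $\alpha\,\mathbb E_{p_0}\|X\|^2\le\mathbb E_{p_0}\langle X,\nabla V(X)\rangle=d$, so $\|D_0(0)\|\le\sqrt{d/\alpha}$.

If instead $X=Z+\sigma\varepsilon$ with $\|Z\|\le a$, then $\Sigma_t=(t+\sigma^{-2})^{-1}+(1+t\sigma^2)^{-2}\mathrm{Cov}(Z\mid Y_t)$. This yields (2) with $\int\ell=a^2/\sigma^2$.

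## C PROOFS OF SEC. 3

*Proof of Prop. 3.1.* Taking expectations in (7) gives (5) with
$$M(\lambda)=A\int_0^\infty\mathbb E[\Sigma_tP_t]\,dt\,A^\top .$$
The bounds on $M$ follow from (2). The noise in (3) is additive and the drift is locally Lipschitz, so each path depends continuously on $\lambda$. Dominated convergence shows that $M$ is continuous. The map $\lambda\mapsto M(\lambda)^{-1}F(0)$ takes values in the ball of radius $\|F(0)\|/w$, and its fixed points are the zeros of $F$. Brouwer's theorem provides one.

For the last claim, let $\theta=A^\top\lambda^\circ$ and $w_t=\int_0^tc_0(s)(s+\beta)^{-1}ds$. Put
$$\Delta_t=[(t+\beta)w_t-tw]\,\theta .$$
Then $\Delta_0=0$, $\Delta_t/t\to0$, and $\|\Delta_t\|\le(t+\beta)w\|\theta\|$. The process $\tilde Y=Y-\Delta$ has the same output as $Y$. Write $D_t(Y_t)-D_t(\tilde Y_t)=((t+\beta)^{-1}+Q_t)\Delta_t$ with $0\preceq Q_t\preceq\ell(t)$. The drift of $\tilde Y$ exceeds $D_t(\tilde Y_t)$ by
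$$\frac{\beta w}{t+\beta}\theta+Q_t\Delta_t,$$
whose norm is at most $2\beta w\|\theta\|/(t+\alpha)$. Girsanov's theorem and data processing give
$$\mathrm{KL}(\mu_{\lambda^\circ}\|p_0)\le2\beta^2w^2\|\theta\|^2/\alpha\le2\beta^2\|F(0)\|^2/\alpha .$$

Since $\Sigma_0(y)\preceq1/\alpha$, linear functionals are sub-Gaussian under $p_0$ with variance proxy $1/\alpha$. The Donsker–Varadhan inequality then gives $P^\star\ge\alpha\|F(0)\|^2/2$. ∎

## D PROOFS OF SEC. 4

### D.1 Proof of Theorem 4.1

Drive the samplers for $\lambda$ and $\lambda'$ by the same Brownian motion. Let $\theta=A^\top(\lambda-\lambda')$ and $Z_t=(Y_t-Y'_t)/(t+\beta)$. Averaging $\Sigma_t$ over the segment between the two states gives

$$\dot Z_t=Q_tZ_t+\frac{c_0(t)}{t+\beta}\theta,\qquad0\preceq Q_t\preceq\ell(t).$$

Let $T_s$ be the propagator of $\dot Z=Q_tZ$ from time $s$ to $\infty$. Then

$$X-X'=\int_0^\infty\frac{c_0(s)}{s+\beta}\,T_s\theta\,ds .\tag{9}$$

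The bounds on $Q_t$ give $\|\theta\|\le\|T_s\theta\|\le\kappa\|\theta\|$. The direction $n=Z/\|Z\|$ of a homogeneous solution satisfies
$$\dot n=(I-nn^\top)\big(Q_t-\tfrac12\ell(t)\big)n,$$
so $\|\dot n\|\le\ell(t)/2$. The angle between $\theta$ and $T_s\theta$ is thus at most $\frac12\log\kappa<\pi/2$, and $\langle T_s\theta,\theta\rangle\ge\nu\|\theta\|^2$. Inserting these bounds in (9) and taking expectations proves (6).

By (6), $\lambda\mapsto\lambda+\eta F(\lambda)$ is a contraction with factor $(1-\nu^2/\kappa^2)^{1/2}\le1-\nu^2/(2\kappa^2)$. Hence
$$\|\lambda^n-\lambda^\circ\|\le e^{-n\nu^2/(2\kappa^2)}\|\lambda^\circ\|+2\kappa^2\eta\epsilon'/\nu^2 .$$
Multiplying by $\kappa w$ and using Prop. 3.1 gives the rate.

Finally, the argument behind (9) shows that $X$ is $\kappa\beta^{-1/2}$-Lipschitz in the Cameron–Martin norm of $W$. By the Gaussian Poincaré inequality, each coordinate of $AX$ has variance at most $\kappa^2/\beta$. ∎

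### D.2 A planar rotation

We treat the three settings of Thm. 4.2 together. Let $h>0$, with $h=1$ in (C). Set $\bar\varphi_t=\varphi_t(h)$ and $\Phi(t)=\int_0^t\bar\varphi_s\,ds$. For a scalar $\theta_0$ and a symmetric matrix $E$, define:

| | (A), (B) | (C) |
|---|---|---|
| $\omega(t;\theta_0)$ | $\theta_0\Phi(t)$ | $1-e^{-\theta_0\Phi(t)}$ |
| $\mathsf a_t(E)$ | $\varphi_t(h+E)$ | $\bar\varphi_t$ |
| $\mathsf b_t(E)$ | $(\varphi_t(h+E)-\bar\varphi_t)E^{-1}$ | $-\bar\varphi_t$ |
| $\mathsf c_t$ | $0$ | $\bar\varphi_t$ |
| $\mathcal L$ | $\partial_0=\partial/\partial x_0$ | identity |

The divided difference $\mathsf b_t$ is a polynomial in $(h+E+t)^{-1}$, so it is also defined for singular $E$. In all settings $\mathsf b_t(0)<0$. When the spectrum of $h+E$ lies in a fixed compact subset of $(0,\infty)$, the functions $\mathsf a_t,\mathsf b_t$ and their first two derivatives in $E$ are $O(\bar\varphi_t)$, uniformly in the dimension.

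Write $\omega(t)=\omega(t;1)$ for the nominal clock. Given symmetric $2\times2$ matrices $H(s,x_0)$, let $v_s=(v_s^{(1)},v_s^{(2)})$ solve

$$\dot v=\mathsf a_t(H)e_1+\mathsf b_t(H)(\mathcal LH)v-\mathsf c_tv,\qquad v(0)=0,\tag{10}$$

where $H$ and $\mathcal LH$ are evaluated at $(s,\omega(t))$. Call $\varrho(s)=v_s^{(1)}(\infty)$ the *gain*.

**Lemma D.1.** *There are $h$, times $0<t_1<t_2<\infty$, and a smooth $H$ on $[0,1]\times\mathbb R$, vanishing when $s=0$ or $x_0\notin(\omega(t_1),\omega(t_2))$, such that:*

*(a) in (A) and (B), the eigenvalues of $h+H$ lie in an interval $[\alpha',\beta']\subset(0,\infty)$ with $\beta'/\alpha'<\kappa$, and in (C), $H\succeq0$;*

*(b) $v_s(t)\ne0$ for all $s\in[0,1]$ and $t\in(0,\infty]$;*

*(c) $c(1-s)\le\varrho(s)\le C(1-s)$ for some constants $c,C>0$.*

*Proof.* Since $\omega$ is a diffeomorphism from $(0,\infty)$ onto its image, we may specify $H$ as a function of $t$. Note that $\varrho(0)=\omega(\infty)>0$. It suffices to obtain (a), (b), and a gain whose first zero is simple and lies in $(0,1)$, because rescaling $s$ then gives (c).

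Nonvanishing after the start of the rotation is stable under uniform convergence of $v$. A simple first zero is stable under $C^1$ convergence of $\varrho$. Both convergences hold for linear equations whose initial values and coefficients, together with their $s$-derivatives, converge uniformly in $s$ and in $L^1$ in time. We may therefore check these properties in a limit. Before the rotation, $v_s(t)=\omega(t)e_1\ne0$.

**Setting (A).** Here (10) reads $(h+H+t)\dot v=c_0e_1-\dot Hv$. Thus $y=(h+H+t)v$ satisfies
$$\dot y=c_0e_1+(h+H+t)^{-1}y .$$
Put $t=h\tau$, $h+H=h\tilde H_s(\tau)$, and $\hat y=y/((1+\tau)\log h)$. Then

$$\frac{d\hat y}{d\tau}=\big[(\tilde H_s+\tau)^{-1}-(1+\tau)^{-1}\big]\hat y+\frac{h\,c_0(h\tau)}{(1+\tau)\log h}e_1 .\tag{11}$$

For any fixed $\tau_1>0$, as $h\to\infty$ the integral of the last coefficient tends to $1$ on $(0,\tau_1)$ and to $0$ on $(\tau_1,\infty)$.

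Choose $k_0$ with $\pi/2<k_0<\min\{\pi,\frac12\log\kappa\}$. For a smooth function $0\le k(\tau)\le k_0$, define
$$\vartheta_s(\tau)=\frac12\int_0^\tau\Big[\frac1{e^{-sk(\tau')}+\tau'}-\frac1{e^{sk(\tau')}+\tau'}\Big]d\tau' .$$
If $k\equiv k_0$, then $\vartheta_1(\infty)=k_0$. We can therefore take $k$ compactly supported in $(0,\infty)$ with $\vartheta_1(\infty)\in(\pi/2,\pi)$. Let $\tilde H_s(\tau)$ have eigenvalues $e^{\pm sk(\tau)}$, with the eigenvector of the smaller one at angle $\vartheta_s(\tau)+\pi/4$. This gives (a).

In the limit $h\to\infty$, (11) is homogeneous and starts from $e_1$. A vector at $45^\circ$ to the eigenvectors turns towards the top eigenvector at half the eigenvalue gap. Hence the solution is nonzero and has angle exactly $\vartheta_s(\tau)$. The rescaled limiting gain is $\|\hat y(\infty)\|\cos\vartheta_s(\infty)$. Since $\partial_s\vartheta_s(\infty)>0$, it has a single zero, which is simple. Fix $h$ large.

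**Setting (B).** Choose $t_*$ such that $\Phi(t_*)>2(\Phi(\infty)-\Phi(t_*))$ for all $h\in[1,2]$. The rational function $\varphi=\varphi_{t_*}$ has a pole of order $J+1\ge2$, so $1/\varphi$ is not affine. Fix $h\in[1,2]$ with $(1/\varphi)''(h)\ne0$.

Let $H$ traverse a loop during a window at $t_*$. As the window shrinks, (10) reduces on it to $dv=\psi(H)\,dH\,v$, where
$$\psi(H)=\frac{\mathsf b_{t_*}(H)}{\varphi(h)}=\psi_0+\psi_1H+O(\|H\|^2),\qquad\psi_0=\frac{\varphi'}{\varphi}(h),\quad\psi_1=\frac{\varphi''}{2\varphi}(h).$$

Take $H=a\Gamma$, where $\Gamma=\begin{pmatrix}\gamma_1&\gamma_2\\\gamma_2&-\gamma_1\end{pmatrix}$ is a smooth loop equal to zero near its endpoints. Since $\oint d\Gamma=0$ and $\oint d\Gamma\,\Gamma=-\oint\Gamma\,d\Gamma$, two Picard iterations show that the propagator is
$$I+a^2\Omega+O(a^3),\qquad\Omega=(\psi_1-\psi_0^2)\oint\Gamma\,d\Gamma .$$
Here $\psi_1-\psi_0^2=-\frac12\varphi(h)(1/\varphi)''(h)\ne0$. Moreover, $\oint\Gamma\,d\Gamma$ is antisymmetric with off-diagonal entry $\oint(\gamma_1d\gamma_2-\gamma_2d\gamma_1)$. Choose the loop so that $\Omega$ generates the rotation by $3\pi/4$.

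Repeat the loop $n$ times with $a=s/\sqrt n$. As $n\to\infty$, the propagator tends to $e^{s^2\Omega}$ locally uniformly in complex $s$, hence in $C^1$. Also $\|H\|\to0$, which gives (a). With $\vartheta=3\pi s^2/4$, the limiting solution after the window is
$$\Phi(t_*)(\cos\vartheta,\sin\vartheta)+(\Phi(t)-\Phi(t_*))e_1 .$$
By the choice of $t_*$, it never vanishes, and its gain has a single zero in $(0,1)$, which is simple. Inside the window, the homogeneous flow is invertible. Fix $n$ large and then the window short.

**Setting (C).** Here (10) reads $\dot v=\bar\varphi_t(e_1-v-Hv)$. Take a bump $k\ge0$ on $(0,1)$ with integral $3\pi/4$, and let $\vartheta_s(\tau)=s\int_0^\tau k$. On a window $t=t_*+\varepsilon\tau$, set
$$H=\frac{2sk(\tau)}{\varepsilon\bar\varphi_t}\,nn^\top\succeq0,$$
where $n$ is the unit vector at angle $\vartheta_s(\tau)-\pi/4$. As $\varepsilon\to0$, the solution in the window tends to $\omega(t_*)e^{-\vartheta_s}(\cos\vartheta_s,\sin\vartheta_s)$. The evolution after the window tends to the identity as $t_*\to\infty$. The limiting gain is a positive multiple of $e^{-3\pi s/4}\cos(3\pi s/4)$, whose only zero in $[0,1]$ is simple. Fix $t_*$ large and then $\varepsilon$ small. ∎

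### D.3 The construction

We use two small constants, choosing $\gamma$ first and then $c_*$. Other constants, including those in $O(\cdot)$, depend only on the setting and not on $m,K,\Psi,\gamma,c_*$. Define $r$, $r_1$, $N$, $s_0$, and $\varrho_0$ by

$$r^\gamma=c_*K^{-3},\qquad r_1=2^{-1/\gamma},\qquad N=r^{-12},\qquad s_0=1-r^\gamma,\qquad\varrho_0=\varrho(s_0)\asymp r^\gamma .$$

Write $x=(x_0,\xi)$ with $\xi=(\xi^{(1)},\xi^{(2)})\in\mathbb R^m\times\mathbb R^m$. A $2\times2$ matrix acts on $\xi$ blockwise.

**The rotation.** To bound the Hessian, the rotation must be switched off for large $\xi$. We do this slowly enough to create no new zeros of $F$. Let $\langle\xi\rangle=(\|\xi\|^2+r^2)^{1/2}$ and $q(\xi)=\langle\xi\rangle^\gamma$. Fix a smooth nonincreasing $\chi$ with $\chi(q)=1-q$ on $[0,\frac14]$ and $\chi=0$ on $[\frac12,\infty)$. Set
$$U_1(x)=\tfrac12\,\xi^\top H\big(\chi(q(\xi)),x_0\big)\,\xi .$$

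**The coupling.** We need three fixed smooth functions.

- $\Theta(x_0)$ increases from $0$ to $1$ on $[\omega(t_2+1),\omega(t_2+2)]$ and is constant on either side.
- $\iota:\mathbb R^m\to\mathbb R^m$ is the identity times a radial cutoff, equal to the identity on the ball of radius $1+2\sup_{s,t}\|v_s(t)\|$.
- $v^*(x_0)$ satisfies $v^*(\omega(t))=v_1^{(2)}(t)$ for $t\ge t_2$. It is bounded away from zero and has bounded derivatives.

The last choice is possible because $v_1^{(2)}(\infty)\ne0$ by Lemma D.1 and $\dot v^{(2)}=-\mathsf c_tv^{(2)}$ after $t_2$. In (A) and (B) we take $v^*$ constant. In (C) it is proportional to $1-x_0$ on the relevant range. Set

$$U_2(x)=\delta r^4\,\Theta(x_0)\Big\langle\iota\Big(\frac{\xi^{(1)}}{r^2}\Big),\Psi\Big(\frac{\xi^{(2)}}{r^2v^*(x_0)}\Big)\Big\rangle,$$

where $\delta\asymp\varrho_0$ is defined by

$$\delta\int_0^\infty\mathsf b_t(0)\,(\mathcal L\Theta)(\omega(t))\,e^{-\int_t^\infty\mathsf c}\,dt=-\varrho_0 .\tag{12}$$

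Let $U=U_1+U_2$ and $V(x)=\frac h2\|x\|^2+U(x)$.

**Derivative bounds.** For $j=1,2,3$, the $j$-th derivative of $\chi\circ q$ is $O(\gamma q\langle\xi\rangle^{-j})$. With $H$ evaluated at $(\chi(q(\xi)),x_0)$, this gives

$$\nabla_\xi^2U_1=H+O\Big(\frac{\gamma q\|\xi\|}{\langle\xi\rangle}\Big),\qquad\mathcal L\nabla_\xi U_1=(\mathcal LH)\xi+O\Big(\frac{\gamma q\|\xi\|^2}{\langle\xi\rangle}\Big).\tag{13}$$

The function $U_2$ vanishes for $\|\xi\|\ge Cr^2$, and

$$\|\nabla^2U_2\|=O(\delta K),\qquad\|\nabla U_2\|+\|\partial_0\nabla U_2\|=O(\delta Kr^2).\tag{14}$$

Consequently, $U$ vanishes unless $x_0\ge\omega(t_1)$ and $\|\xi\|\le r_1$, and

$$\|\nabla U\|+\|\partial_0\nabla U\|\le C(\|\xi\|+r^2),\qquad\|\nabla^3U\|\le Cr^{-2}.\tag{15}$$

Moreover, $\nabla^2V=\mathrm{diag}(h,h+H)+O(\gamma+r_1+\delta K)$. By Lemma D.1(a), for small $\gamma$ and $c_*$ we have $\alpha\preceq\nabla^2V\preceq\beta$ with fixed $\alpha>0$, and with $\beta/\alpha\le\kappa$ in (A) and (B).

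**The instance.** In all settings, the last $m$ constraint functions are $g_\perp(x)=-\xi^{(1)}$.

- In (A) and (B), take $p_0\propto\exp(-N^2V(x/N))$ and $g_0(x)=N\omega(\infty)-x_0$.
- In (C), let $G(x)=V(x)-x_0$. Take $p_0=\mathcal N(0,I)$ and $g_0(x)=N[G(x/N)-G(\omega(\infty),0)]$, which is convex.

Write $\lambda=N(\theta_0,z)$ and $z=r^2u$. The scales are $R=Nr^2$ and $S=N\varrho_0r^2$, which lie in $[K,K^{C'}]$ for a constant $C'$ determined by $\gamma$ and $c_*$. We also write $\bar z=(z,0)\in\mathbb R^{2m}$ and $\theta=(\theta_0,\bar z)$.

### D.4 Proof of Theorem 4.2

Call $\lambda$ a *near-solution* if $\|F(\lambda)\|\le S/K$. This implies $\|F(\lambda)\|/N\le r^2$.

**Step 1: removing the noise.** Let $x(t)=D_t(Y_t)/N$. By (7),

$$x(t)=e(t)+\int_0^t\begin{cases}\varphi_s(\nabla^2V(x(s)))\,\theta\,ds&\text{in (A), (B)},\\ \bar\varphi_s\big[(0,\bar z)-\theta_0\nabla G(x(s))\big]ds&\text{in (C)}.\end{cases}\tag{16}$$

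The remainder $e$ consists of the martingale $N^{-1}\int\Sigma\,dW$ and, in (A) and (B), of $x(0)$ and the error from (8). By (15), (8) applies with $L_3=Cr^{-2}/N$.

Let $\zeta=\sup_t\|e(t)\|$. For $\|\theta\|\le C$, Doob's inequality and App. B give
$$(\mathbb E\zeta^2)^{1/2}\le C\sqrt d\,r^{-2}/N\le Cr^9 .$$
In (C), this holds for every $\theta$. For bounded $\theta$ we also have $\|x(t)\|\le C(1+\zeta)$, so the event $\{\zeta>r^4\}$ contributes $O(r^{10})$ to $F/N$. From now on, pathwise statements for bounded $\theta$ refer to the event $\{\zeta\le r^4\}$. Differential equations are understood in integrated form, up to the remainder $e$.

**Step 2: near-solutions have $\|\theta\|\le C$ and $\|z\|\le Cr_1$.** In (A) and (B), (5) gives $w\|\lambda\|\le\|F(0)-F(\lambda)\|\le CN$. Until the path meets the support of $U$, we have $x(t)=\Phi(t)\theta+e(t)$. If $\|z\|$ exceeds a large multiple of $r_1$, then $\|\xi\|>r_1$ whenever $x_0\ge\omega(t_1)$, so the path never meets that support. In that case $F_\perp/N=-\Phi(\infty)z+O(r^4)$, and $\lambda$ is not a near-solution.

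In (C), let $\bar x$ solve (16) with $U=0$ and $e=0$. Since $\theta_0\ge0$, variation of constants gives
$$\|x-\bar x\|\le\sup\|\nabla U\|+2\zeta\le Cr_1+2\zeta$$
uniformly in $\theta$. For a near-solution, the bound on $F_\perp$ forces $\|\bar\xi(\infty)\|\le Cr_1$. Then $F_0/N=f_0(\theta_0)+O(r_1)$, where
$$f_0(\theta_0)=\tfrac12\big(e^{-2\theta_0\Phi(\infty)}-e^{-2\Phi(\infty)}\big).$$
Hence $\theta_0=1+O(r_1)$. Since $\bar\xi(\infty)=\theta_0^{-1}\omega(\infty;\theta_0)\bar z$, also $\|z\|\le Cr_1$. When $\theta_0=0$, we have $F_0/N\ge f_0(0)-Cr_1>0$ for every $z$, as announced in Sec. 3.1.

**Step 3: the reduced equation.** Assume now that $\|\theta\|\le C$ and $\|z\|\le Cr_1$, and let $\rho=\max\{\|z\|,r^2\}$. Put $E=\nabla_\xi^2U$ and $p=\mathcal L\nabla_\xi U$, evaluated at $x(t)$.

In (A) and (B), (15) shows that $\nabla^2V$ differs from $\mathrm{diag}(h,h+E)$ by $O(\|\xi\|+r^2)$. In (C), it bounds $\nabla U$ by the same quantity. In all settings, (16) thus gives $\|\dot\xi\|\le C\bar\varphi_t(\rho+\|\xi\|)$. Grönwall's inequality, followed by the clock component of (16), yields

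$$\|\xi(t)\|\le C\rho,\qquad x_0(t)=\omega(t;\theta_0)+O(\rho).$$

Therefore $F_0/N=f_0(\theta_0)+O(\rho)$, where $f_0(\theta_0)=(1-\theta_0)\Phi(\infty)$ in (A) and (B). In every setting, $f_0(1)=0$ and $f_0'\le-c$ on bounded sets. This has two consequences.

- Near-solutions satisfy $|\theta_0-1|\le C\rho$.
- The sign claim in (i) holds for $\mathcal I=N[1-C_1r^2,1+C_1r^2]$ with $C_1$ large.

For both (i) and (ii), we may thus assume $|\theta_0-1|\le C\rho$. Then $x_0(t)=\omega(t)+O(\rho)$ and

$$\dot\xi=\mathsf a_t(E)\bar z+\mathsf b_t(E)p-\mathsf c_t\xi+O(\bar\varphi_t\rho^2).\tag{17}$$

In (C), this is immediate from (16). In (A) and (B), expand each power $(\nabla^2V+t)^{-j-1}$ to first order around $\mathrm{diag}(h,h+E)$. The perturbation has norm $O(\rho)$, vanishing $\xi\xi$-block, and off-diagonal block $p$. The first-order term has no $\xi\xi$-block, and its off-diagonal block is
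$$-\sum_{i=1}^{j+1}(h+E+t)^{-i}(h+t)^{i-j-2}\,p .$$
Summing with coefficients $c_j$ gives $\mathsf b_t(E)p$. Replacing $\theta_0$ by $1$ costs $O(\bar\varphi_t\rho^2)$, which proves (17).

If $E=H(s,\omega(t))$ and $p=(\mathcal LH)(s,\omega(t))\xi$, then (17) without its error terms is solved by $v_s\otimes z=(v_s^{(1)}z,v_s^{(2)}z)$.

**Step 4: no near-solution has $\|z\|\ge Lr^2$,** for a large constant $L$. Here $\rho=\|z\|$. Let $q=q(\bar z)$ and $s=\chi(q)$. Since $\langle\bar z\rangle\le Cr_1$, for small $\gamma$ we have $q\le3/4$. Hence
$$\rho\le q^{1/\gamma}\le\gamma q\qquad\text{and}\qquad1-s\ge q/4 .$$

By Lemma D.1(b), $c_2=\inf_{s,\,t\ge t_1/2}\|v_s(t)\|$ is positive. Follow the path as long as $\|\xi-v_s\otimes z\|\le c_2\|z\|/2$. For $t\le t_1/2$, it lies outside the support of $U$. For $t\ge t_1/2$, we have $\|\xi\|\asymp\|z\|$. Then $U_2$ vanishes near the path if $L$ is large, and $q(\xi)=q\,(1+O(\gamma))$. In both ranges, (13) gives
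$$E=H(s,\omega(t))+O(\gamma q),\qquad p=(\mathcal LH)(s,\omega(t))\,\xi+O(\gamma q\|z\|).$$

Since $\zeta\le\rho^2$, Grönwall's inequality in (17) gives $\|\xi-v_s\otimes z\|\le C\gamma q\|z\|$. For small $\gamma$ this is strictly below $c_2\|z\|/2$, so it holds at all times. By Lemma D.1(c),
$$\|F_\perp\|/N\ge(\varrho(s)-C\gamma q)\|z\|\ge cq\|z\|\ge cLr^{\gamma+2}.$$
For large $L$ this exceeds $S/N$, so $\lambda$ is not a near-solution.

**Step 5: the response for $\|z\|\le Lr^2$.** Now $\|\xi\|\le Cr^2$. Hence $\|\xi\|/\langle\xi\rangle=O(r)$ and $\chi(q(\xi))=s_0+O(r)$. Until time $t_3=t_2+\frac12$, the path lies outside the support of $U_2$. By (13), (17), and Grönwall's inequality,

$$\xi(t_3)=v_{s_0}(t_3)\otimes z+O(r^3).\tag{18}$$

After $t_3$, the path lies outside the support of $U_1$. By (14), $E=O(\delta K)$ and $p=O(\delta Kr^2)$, so $\xi(t)=v_{s_0}(t)\otimes z+O(\delta Kr^2)$. Since $1-s_0=O(\delta)$,

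$$\frac{\xi^{(2)}(t)}{r^2v^*(x_0(t))}=u+O(\delta K).\tag{19}$$

If $\|u\|\le2$, then $\iota$ is the identity near $\xi^{(1)}/r^2$. If $\|u\|>2$, then $\Psi$ vanishes at $u$ and near the point (19). In both cases, $U_2$ is locally linear in $\xi^{(1)}$. The $(1,1)$ block of $E$ therefore vanishes, and the first block of $p$ is
$$\delta r^2(\mathcal L\Theta)(\omega(t))\,\Psi(u)+O(\delta^2K^2r^2).$$
Here we used that $v^*$ is constant whenever $\mathcal L=\partial_0$.

Expand $\mathsf a_t$ and $\mathsf b_t$ around $E=0$. The term of $\mathsf a_t(E)\bar z$ that is linear in $E$ has no first block. Thus, for $t\ge t_3$,
$$\dot\xi^{(1)}=\bar\varphi_tz-\mathsf c_t\xi^{(1)}+\delta r^2\,\mathsf b_t(0)(\mathcal L\Theta)(\omega(t))\,\Psi(u)+O(\bar\varphi_t\delta^2K^2r^2).$$
Integrate using (12) and (18), and note that $r=O(\delta^2)$. This gives
$$\xi^{(1)}(\infty)=\varrho_0r^2\big[u-\Psi(u)+O(\varrho_0K^2)\big].$$
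Since $F_\perp=-N\,\mathbb E\xi^{(1)}(\infty)$ and $\varrho_0K^2=O(c_*/K)$, for small $c_*$ we obtain
$$\big\|F_\perp/S-(\Psi(u)-u)\big\|\le1/K .$$
This proves (i). By Steps 2–4, it also applies to every near-solution, which proves (ii). ∎

### D.5 Proof of Corollary 4.3

We use three published results.

1. Computing a $1/n$-approximate Nash equilibrium of an $n\times n$ bimatrix game with payoffs in $[0,1]$ is PPAD-hard (Chen et al., 2009).
2. There are absolute constants $L_0,\epsilon_0,a_0>0$ with the following property. Suppose a randomized algorithm finds, with probability at least $1/2$, a point with $\|f(x)-x\|_\infty\le\epsilon_0$ for every $f:[0,1]^m\to[0,1]^m$ that is $L_0$-Lipschitz in $\ell_\infty$. Then, for large $m$, it needs $2^{a_0m}$ evaluations of $f$ (Babichenko, 2016, extending Hirsch et al., 1989).
3. Langevin Monte Carlo samples an $(\alpha,\beta)$-log-concave law to $W_2$-accuracy $\epsilon'$ in a number of steps polynomial in $d$, $\beta/\alpha$, $1/\alpha$, $1/\epsilon'$, and the initial distance. It tolerates gradient estimates with inverse-polynomial mean-square error (Dalalyan & Karagulyan, 2019).

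Let $f:\mathbb R^m\to\mathbb R^m$ be smooth, with $\|f\|\le\sqrt m$ and first three derivatives bounded by $\mathrm{poly}(m)$. Let $\Psi(u)$ be $f(4\sqrt m\,u)/(4\sqrt m)$ times a $[0,1]$-valued cutoff that is supported in the unit ball and equals $1$ for $\|u\|\le\frac12$. Apply Thm. 4.2 with a large $K=\mathrm{poly}(m)$.

Since $S/K\ge1$, any solution of (TI) with $\epsilon=1$ has $\|\Psi(u)-u\|\le2/K$. As $\|\Psi\|\le\frac14$, this forces $\|u\|\le\frac12$. Hence $x=4\sqrt m\,u$ satisfies

$$\|f(x)-x\|\le8\sqrt m/K .\tag{20}$$

**Part (a).** Given a game with payoff matrices $G_1,G_2$, take $m=2n$ and
$$f(x_1,x_2)=\big(\mathrm{softmax}(n^3G_1x_2),\ \mathrm{softmax}(n^3G_2^\top x_1)\big).$$
A softmax response is within $n^{-3}\log n$ of a best response. For large $K$ and $n$, (20) therefore makes $f(x)$ a $1/n$-approximate equilibrium.

The reduction runs in polynomial time. The cutoffs and the parameters of Lemma D.1 are fixed and can be chosen explicitly. The clock, $v^*$, and $\delta$ are given by scalar integrals and the planar equation (10). For (JF) and (DPS), they can be computed to any inverse-polynomial accuracy in polynomial time. Rounding the constants of the instance within $r^4$ is absorbed by the error terms of App. D.4.

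**Part (b).** Take a map from the second result and extend it to $\mathbb R^m$ by clipping its argument. Convolve it with a Gaussian of standard deviation $\epsilon_0/(4L_0\sqrt m)$ to obtain $f$. This changes it by at most $\epsilon_0/4$ in $\ell_\infty$ and gives polynomially bounded derivatives. For large $K$, clipping a point satisfying (20) gives an $\epsilon_0$-approximate fixed point of the original map.

It remains to simulate a trial of accuracy $\epsilon'$ with $\mathrm{poly}(m,\|\lambda\|,1/\epsilon')$ evaluations of that map. Monte Carlo averaging gives $f$ and $\nabla f$, hence $V$ and $\nabla V$, to any inverse-polynomial accuracy. In (A) and (B), the third result then gives $D_t(y)$ and $\Sigma_t(y)$ to any inverse-polynomial accuracy. Their derivatives in $(t,y)$ are cumulants of a strongly log-concave law, so they are polynomially bounded in $d$ and $\|y\|$.

By (7), $D_T$ approximates $X$ in $L^2$ to the required accuracy for a polynomial $T$. On $[0,T]$, use an Euler scheme with polynomially many steps, integrating the coefficients $c_j$ exactly. Its errors propagate as follows.

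- In (A), the drift is $(t+\alpha)^{-1}$-Lipschitz, so errors grow by a factor of at most $(T+\alpha)/\alpha$.
- In (C), the drift of (7) is minus the gradient of a convex function, so errors are not amplified.
- In (B), Girsanov's theorem makes the total variation error inverse-polynomially small. Polynomial second-moment bounds then control the error in the mean.

Averaging runs and taking coordinatewise medians gives a valid answer with failure probability at most $2^{-2m}$.

An algorithm with fewer than $2^{cm}$ trials would thus find approximate fixed points, with probability at least $1/2$, using $2^{cm}(m2^{cm})^{O(1)}$ evaluations. For small $c$, this contradicts the second result. ∎

## E PROOF OF SEC. 5

*Proof of Prop. 5.1.* By (5),
$$\lambda^{k+1}=(I-\eta M(\lambda^k))\lambda^k+\eta F(0)+\eta(\hat F_k-F(\lambda^k)),$$
and $\|I-\eta M\|\le1-\eta w$. Induction gives $w\|\lambda^k\|\le\|F(0)\|+\epsilon'$. The claim follows because $\frac1n\sum_{k<n}\hat F_k=\lambda^n/(\eta n)$, and this average is within $\epsilon'$ of $\mathbb E_{\bar\mu}[g]$. ∎
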